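\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\sign}{sgn}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\allowdisplaybreaks

\newcommand\ba{\mathbf{a}}
\newcommand\bff{\mathbf{f}}
\newcommand\bj{\mathbf{j}}
\newcommand\bn{\mathbf{n}}
\newcommand\bq{\mathbf{q}}
\newcommand\br{\mathbf{r}}
\newcommand\bs{\mathbf{s}}
\newcommand\bv{\mathbf{v}}
\newcommand\bx{\mathbf{x}}
\newcommand\by{\mathbf{y}}
\newcommand\bz{\mathbf{z}}
\newcommand\bA{\mathbf{A}}
\newcommand\bE{\mathbf{E}}
\newcommand\bM{\mathbf{M}}
\newcommand\bQ{\mathbf{Q}}
\newcommand\bT{\mathbf{T}}
\newcommand\bzero{\mathbf{0}}
\newcommand\bphi{\boldsymbol{\phi}}
\newcommand\bpsi{\boldsymbol{\psi}}
\newcommand\bdel{\boldsymbol{\delta}}
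\newcommand\mcB{\mathcal{B}}
\newcommand\mcC{\mathcal{C}}
\newcommand\mcF{\mathcal{F}}
\newcommand\mcG{\mathcal{G}}
\newcommand\mcH{\mathcal{H}}
\newcommand\mcI{\mathcal{I}}
\newcommand\mcK{\mathcal{K}}
\newcommand\mcL{\mathcal{L}}
\newcommand\mcN{\mathcal{N}}
\newcommand\mcO{\mathcal{O}}
\newcommand\mcP{\mathcal{P}}
\newcommand\mcR{\mathcal{R}}
\newcommand\mcS{\mathcal{S}}
\newcommand\mcU{\mathcal{U}}
\newcommand\mcV{\mathcal{V}}
\newcommand\mcW{\mathcal{W}}
\newcommand\mcX{\mathcal{X}}
\newcommand\mcZ{\mathcal{Z}}
\newcommand\clX{\overline{\mathcal{X}}}

\title{Natural Gas Flow Equations with General Data:\\ Global Uniqueness and a Parity Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The steady-state gas flow (GF) equations are known to have at most one solution when each node comes with either its pressure or its injection and all compression ratios are given. The data used in state estimation and set-point control rarely have this form, and rank tests certify only that a solution is isolated. This work determines which collections of pressures, injections, flows, and ratios fix the state globally, on meshed networks with compressors in cycles. The answer lies in the coefficient signs of one polynomial, which does not depend on pipe friction. If the signs differ, then for every choice of friction coefficients two distinct states share the same data. If they agree, data without redundancy always have at most one solution. Redundant data then identify a state without idle pipes for every injection profile and almost all friction coefficients. For nodal data, the condition says that all systems of disjoint paths from the unknown injections to a certain minimum cut have the same parity, and we test it in randomized polynomial time. Once compressors hold their discharge pressure, deciding the condition is coNP-complete.
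\end{abstract}

\section{Introduction}
The operator of a gas network (GN) never sees its full state. Some delivery points report both pressure and withdrawal, while others report neither. A few pipes carry flow meters. Many compressors hold a pressure set point, so that their ratio is itself an unknown. State estimators and simulators complete the picture by solving the nonlinear \emph{gas flow} (GF) equations. Their output can be trusted only if no other state fits the same data.

Uniqueness is well understood for one pattern of data. Following the numerical evidence of~\cite{Dvi}, Singh and Kekatos proved it when all injections, all ratios, and one pressure are given, and named state estimation as a next step~\cite{SK18}. Later work covers several fixed-pressure nodes~\cite{SK20}, non-ideal gases~\cite{Sri22}, and existence~\cite{Sri23}. In these results, a pressure is known wherever an injection is not. For other patterns, observability analysis in power and water networks examines the rank or structure of the linearized equations~\cite{KCD},~\cite{CC}. This does not exclude a second, distant solution, as a four-node example in Section~\ref{sec:examples} shows. The closest global results come from circuit theory, where sign conditions characterize the circuits that have a unique solution for \emph{all} increasing resistor characteristics~\cite{NC},~\cite{Hasler},~\cite{Chaiken96}. When such a condition fails, it leaves open whether a network with given characteristics is ambiguous. These conditions also concern systems with as many equations as unknowns, whereas estimation relies on redundancy.

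This work makes three contributions. First, Section~\ref{sec:unique} gives a necessary and sufficient condition for general data to determine the GF solution (Theorem~\ref{th:main}). Sufficiency without redundancy is the classical argument from circuit theory. What is new is that the condition is necessary for every fixed vector of friction coefficients, and that it also settles the redundant case. Second, Section~\ref{subsec:paths} turns the condition into a statement on disjoint paths when the data are nodal (Theorem~\ref{th:paths}). The settings of~\cite{SK18} and~\cite{SK20} are the cases with a single path and with paths of length zero. Third, Section~\ref{subsec:test} tests this statement in randomized polynomial time (Theorem~\ref{th:test}), and shows that the general condition is coNP-complete (Theorem~\ref{th:hard}).

\emph{Notation}: Vectors and matrices are boldface, and vector inequalities hold entrywise. The submatrix of $\bQ$ with rows $\mcU$ and columns $\mcS$ is $\bQ[\mcU,\mcS]$, and $\mcU^c$ is the complement of $\mcU$. A property holds for \emph{generic} $\br$ if it holds outside the zero set of a nonzero polynomial. ``Almost every'' refers to Lebesgue measure.

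\section{Gas Flow Problem with General Data}\label{sec:model}
We use the network model of~\cite{SK18}. A GN is a connected directed graph $\mcG=(\mcN,\mcP)$ with $N$ nodes, $P$ edges, and edge-node incidence matrix $\bA$. Paths and cycles ignore edge directions. The signed indicator vector $\bn^\mcC$ of a cycle $\mcC$ satisfies $\bA^\top\bn^\mcC=\bzero$. The edges are split into ideal compressors $\mcP_a$ and $L$ lossy pipes $\mcL$ with friction coefficients $\ba>\bzero$. For $\ell=(m,n)$ and $\bx\in\mathbb{R}^N$, define the drop $t_\ell(\bx):=x_m-x_n$.

A \emph{state} $\bs=(\bpsi,\bphi)$ consists of squared pressures $\bpsi>\bzero$, called pressures for short, and edge flows $\bphi$. Compressor flows are nonnegative, and pipes obey the Weymouth equation
\begin{equation}\label{eq:wey}
t_\ell(\bpsi)=a_\ell\phi_\ell|\phi_\ell|,\quad \ell\in\mcL.
\end{equation}
The injections of a state are $\bq=\bA^\top\bphi$. The ratio of compressor $\ell=(m,n)$ is $\alpha_\ell=\psi_n/\psi_m$, and may be any positive number as in~\cite{SK20}.

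\begin{definition}
A \emph{specification} lists the nodes $\mcN_\psi$ with known pressure, the nodes $\mcN_q$ with known injection, the edges $\mcP_\phi$ with known flow, and the compressors $\mcP_\alpha$ with known ratio, along with the values of those ratios. Two distinct states with these ratios are \emph{twins} if they have the same pressures on $\mcN_\psi$, injections on $\mcN_q$, and flows on $\mcP_\phi$.
\end{definition}

All states below have the specified ratios. The sets $\mcN_\psi$ and $\mcN_q$ may overlap and need not cover $\mcN$. Two conventions are in force throughout.

\begin{assumption}\label{as:cycle}
Every cycle of $\mcG$ has at least two lossy pipes.
\end{assumption}

\begin{assumption}\label{as:meter}
The sets $\mcP_\phi$ and $\mcP_\alpha$ are disjoint.
\end{assumption}

Both hold if each station is modeled as in~\cite{SK18} by an ideal compressor in series with its own pipe, and its flow reading is assigned to that pipe. By Assumption~\ref{as:cycle}, the compressors form a forest and every pipe joins two different trees of it. Isolated nodes count as trees.

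Let $\Psi$ be the space of all $\bx\in\mathbb{R}^N$ with $x_n=\alpha_\ell x_m$ for $\ell=(m,n)\in\mcP_\alpha$, and let $\mcV:=\Psi\times\mathbb{R}^P$. Two states share their data if and only if their difference lies in
\begin{align*}
\mcK:=\{(\bx,\bff)\in\mcV:~&\bx=\bzero\text{ on }\mcN_\psi,~\bff=\bzero\text{ on }\mcP_\phi,\\
&\bA^\top\bff=\bzero\text{ on }\mcN_q\}.
\end{align*}
For \emph{resistances} $\br\in\mathbb{R}^L$, define the linear map
\begin{equation*}
\bE(\br):(\bx,\bff)\mapsto\big(t_\ell(\bx)-r_\ell f_\ell\big)_{\ell\in\mcL}.
\end{equation*}
Linearizing \eqref{eq:wey} at a state gives $\bE(\br)$ with $r_\ell=2a_\ell|\phi_\ell|$, which we call the resistances of that state. The state is \emph{flowing} if they are all positive, that is, if no pipe is idle. Because $\phi|\phi|$ is strictly increasing, any two states of the same network satisfy
\begin{equation}\label{eq:secant}
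\bE(\bar{\br})(\bs'-\bs)=\bzero\quad\text{for some }\bar{\br}>\bzero.
\end{equation}

The \emph{standard} specification of~\cite{SK18} gives all injections, all ratios, and the pressure $\psi_1$. Denote its space $\mcK$ by $\mcK_*$. The next lemma is the linear form of the uniqueness theorem of~\cite{SK18}, which follows from it through \eqref{eq:secant}.

\begin{lemma}\label{le:standard}
For every $\br>\bzero$, the map $\bE(\br)$ is a bijection from $\mcK_*$ to $\mathbb{R}^L$.
\end{lemma}

\begin{proof}
We have $\dim\mcK_*=(N-|\mcP_a|-1)+(P-N+1)=L$. Suppose $(\bx,\bff)\in\mcK_*$ is mapped to zero. The set $\{n:x_n>0\}$ excludes node $1$, and no compressor crosses its boundary. On every pipe that does, $\bff$ points strictly outward. Since $\bA^\top\bff=\bzero$ and $\mcG$ is connected, the set is empty. Applying this to $(-\bx,-\bff)$ as well gives $\bx=\bzero$. Then $\bff$ is a circulation on the forest $\mcP_a$, so $\bff=\bzero$.
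\end{proof}

\section{Uniqueness of the GF Solution}\label{sec:unique}
Let $\bM(\br)$ be the restriction of $\bE(\br)$ to $\mcK$, viewed as a matrix with one row per pipe. The specification is \emph{locally observable} if $\bM(\br)$ is injective for generic $\br$. It is \emph{square} if $\dim\mcK=L$.

A pipe is \emph{redundant} if its row takes part in a linear dependency among the rows of $\bM(\br)$ over the field of rational functions in $\br$. Let $\mcZ$ be the set of redundant pipes, and $\mcL_0:=\mcL\setminus\mcZ$. For generic $\br$, the set $\mcZ$ is the union of the supports of the left null vectors of $\bM(\br)$. A locally observable specification is square exactly when $\mcZ=\emptyset$. Freezing the redundant pipes leaves the \emph{core}
\begin{equation*}
\mcK_0:=\{(\bx,\bff)\in\mcK:~t_\ell(\bx)=f_\ell=0~\text{for all }\ell\in\mcZ\}.
\end{equation*}
Let $\bM_0(\br)$ consist of the rows $\mcL_0$ of $\bM(\br)$, restricted to $\mcK_0$. The core is a square system, in the spirit of the Dulmage--Mendelsohn decomposition~\cite{Murota}. This is shown in the appendix.

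\begin{lemma}\label{le:core}
For a locally observable specification, $\dim\mcK_0=|\mcL_0|$, and the polynomial $D(\br):=\det\bM_0(\br)$ is nonzero.
\end{lemma}

The determinant is taken in any fixed basis of $\mcK_0$, and equals one if $\mcL_0=\emptyset$. It is affine in each $r_\ell$. It involves neither $\ba$ nor the measured pressures, injections, and flows.

\begin{definition}
A specification is \emph{coherent} if it is locally observable and all nonzero coefficients of $D$ have the same sign.
\end{definition}

The key step is that the redundant pipes, though defined by a linearization, are determined globally. Connelly showed that a framework with the same edge lengths as a generic one inherits its equilibrium stresses~\cite{Connelly}, and the proof below borrows that idea. Here, however, only $\ba$ is generic. The injections are arbitrary, which matters because real networks have many junctions with $q_n=0$.

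\begin{lemma}\label{le:redundant}
Let the specification be locally observable. Fix any balanced $\bq$, any $\psi_1>0$, and any values for the unspecified ratios, and let $\bs(\ba)$ be the state with these values whenever it exists. For almost every $\ba$, if $\bs(\ba)$ is flowing, then all its twins carry the same flows as $\bs(\ba)$ on $\mcZ$.
\end{lemma}

\begin{proof}
We first check that the resistances of a flowing $\bs(\ba)$ are generic for almost every $\ba$. By Lemma~\ref{le:standard}, for each $\br>\bzero$ exactly one pair $(\bpsi[\br],\bphi[\br])$ has the fixed values and lies in the kernel of $\bE(\br/2)$. This pair is smooth in $\br$. If $\bs(\ba)$ has resistances $\br>\bzero$, it equals this pair, and so $a_\ell=r_\ell/(2|\phi_\ell[\br]|)$. This smooth map from $\br$ to $\ba$ sends null sets to null sets.

Suppose the claim fails on a set of $\ba$ of positive measure. That set is semialgebraic, so it has interior points. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map is $C^1$ on a dense open set~\cite[Chs.~6--7]{vdD}. Hence, on some open set $\mcO$, both $\bs(\ba)$ and an offending twin $\bs'(\ba)$ are $C^1$. Shrink $\mcO$ so that the set of idle pipes of $\bs'(\ba)$ is constant. Fix $\ba\in\mcO$ for which the resistances $\br$ of $\bs(\ba)$ are generic, and define
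\begin{equation*}
\tau_\ell:=\frac{\phi'_\ell}{\phi_\ell},\qquad
r'_\ell:=\begin{cases}|\tau_\ell|r_\ell,&\tau_\ell\neq0\\ r_\ell,&\tau_\ell=0.\end{cases}
\end{equation*}
Differentiating \eqref{eq:wey} for both states along a direction $\dot{\ba}$ yields
\begin{subequations}\label{eq:diff}
\begin{align}
[\bE(\br)\dot{\bs}]_\ell&=\dot{a}_\ell\phi_\ell|\phi_\ell|\label{eq:diffa}\\
[\bE(\br')\dot{\bs}']_\ell&=\tau_\ell|\tau_\ell|\,[\bE(\br)\dot{\bs}]_\ell.\label{eq:diffb}
\end{align}
\end{subequations}
If $\tau_\ell=0$, then $\dot{\phi}'_\ell=0$, so \eqref{eq:diffb} holds whatever the value of $r'_\ell$. By \eqref{eq:diffa} and Lemma~\ref{le:standard}, $\dot{\bs}$ ranges over all of $\mcK_*$ as $\dot{\ba}$ varies.

Let $\bj$ be any left null vector of $\bM(\br')$. Since $\dot{\bs}'-\dot{\bs}\in\mcK$, we have $\bj^\top\bE(\br')(\dot{\bs}'-\dot{\bs})=0$. Substituting \eqref{eq:diffb} and collecting terms gives
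\begin{equation}\label{eq:key}
\sum_{\ell\in\mcL}j_\ell\,(\tau_\ell|\tau_\ell|-1)\,[\bE(\boldsymbol{\rho})\dot{\bs}]_\ell=0
\quad\text{for all }\dot{\bs}\in\mcK_*
\end{equation}
where $\rho_\ell:=r_\ell$ if $\tau_\ell\in\{0,1\}$, and otherwise
\begin{equation*}
\rho_\ell:=r_\ell|\tau_\ell|\,\frac{\tau_\ell-1}{\tau_\ell|\tau_\ell|-1}.
\end{equation*}
The numerator and denominator have the same sign, so $\boldsymbol{\rho}>\bzero$. By Lemma~\ref{le:standard}, the vector $\bE(\boldsymbol{\rho})\dot{\bs}$ in \eqref{eq:key} is arbitrary. Therefore $j_\ell=0$ unless $\tau_\ell=1$.

The matrices $\bM(\br')$ and $\bM(\br)$ agree on the rows with $\tau_\ell=1$. Thus the left nullspace of $\bM(\br')$ lies in that of $\bM(\br)$. The former has dimension at least $L-\dim\mcK$, and the latter has exactly this dimension, so the two coincide. The supports of their vectors cover $\mcZ$. Hence $\tau_\ell=1$ on $\mcZ$, contrary to the choice of $\bs'$.
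\end{proof}

For the converse, let $\Omega$ be the convex open set of pairs $\omega$ formed by a positive $\bpsi\in\Psi$ and positive compressor flows. Given $\ba$, equation \eqref{eq:wey} completes each $\omega$ to a state $\bs(\omega)$. This state is continuous in $\omega$, and smooth where it is flowing. The appendix proves the next two lemmas. The first rests on the fact that the Weymouth law has zero slope at zero flow, so a nearly idle forest of pipes acts as a short circuit whatever its friction.

\begin{lemma}\label{le:signs}
Suppose $D$ has coefficients of both signs. For every $\ba>\bzero$, it takes both signs at the resistances of flowing states $\bs(\omega)$ with $\omega\in\Omega$.
\end{lemma}

\begin{lemma}\label{le:open}
Suppose $D$ has coefficients of both signs. Then $\bs(\omega)$ is flowing and has a twin for all $(\ba,\omega)$ in a nonempty open set.
\end{lemma}

We can now state the main result.

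\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:cycle} and~\ref{as:meter}, the following hold.

\emph{a)} Let the specification be coherent. If it is square, there are no twins for any $\ba$. In general, fix any injections, reference pressure, and unspecified ratios. For almost every $\ba$, the resulting state has no twin if it is flowing.

\emph{b)} Let the specification not be coherent. Then twins exist for every $\ba$. Moreover, $\bs(\omega)$ is flowing and has a twin for all $(\ba,\omega)$ in a nonempty open set.
\end{theorem}

\begin{proof}
\emph{a)} If twins carry the same flows on $\mcZ$, their difference lies in $\mcK_0$ by \eqref{eq:wey}. Then \eqref{eq:secant} gives $D(\bar{\br})=0$ for some $\bar{\br}>\bzero$, which coherence forbids. The first claim follows since $\mcZ=\emptyset$, and the second from Lemma~\ref{le:redundant}.

\emph{b)} There are two cases.

\emph{C1) The specification is not locally observable.} At a flowing state, the derivative of the data map $\omega\mapsto\bs(\omega)+\mcK$ has kernel isomorphic to that of $\bM(\br)$, which is nonzero. Wherever the rank is locally constant, the rank theorem gives a continuum of twins. For fixed $\ba$, this applies at a flowing state of largest rank. It also applies on the open set of pairs $(\ba,\omega)$ with generic positive resistances.

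\emph{C2) The polynomial $D$ has coefficients of both signs.} The second claim is Lemma~\ref{le:open}. For the first, fix $\ba$. Let $\mcK_1$ be the direct sum of $\mcK_0$ and the space of pairs $(\bzero,\bff)$ with $\bff$ supported on $\mcZ$. By Lemma~\ref{le:core}, $\dim\mcK_1=L$, so the continuous map
\begin{equation*}
\Theta:\Omega\to\mcV/\mcK_1,\qquad \Theta(\omega):=\bs(\omega)+\mcK_1
\end{equation*}
acts between spaces of equal dimension. Two distinct states with the same image have equal drops on $\mcZ$, and hence equal flows on $\mcZ$. Their difference then lies in $\mcK_0$, so they are twins.

To find the Jacobian $\Theta'$ at a flowing state, define $\mathbf{G}(\bx,\bff):=(f_\ell-t_\ell(\bx)/r_\ell)_{\ell\in\mcL}$, and consider the linear map $\bv\mapsto(\bv+\mcK_1,\mathbf{G}\bv)$ on $\mcV$. Write $\bv$ as the derivative of $\bs(\omega)$ along $\dot{\omega}$ plus a vector $\mathbf{e}$ of pipe flows. This change of variables has determinant one and gives $\mathbf{G}\bv=\mathbf{e}$, so the map has determinant $\det\Theta'(\omega)$. On the other hand, use a fixed basis of $\mcV$ that starts with a basis of $\mcK_0$ and the unit flows on $\mcZ$. The map is again block triangular, and we obtain
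\begin{equation*}
\det\Theta'(\omega)=c\,D(\br)\prod_{\ell\in\mcL_0}r_\ell^{-1}
\end{equation*}
for a constant $c\neq0$. By Lemma~\ref{le:signs}, this determinant takes both signs. A continuous injection of a connected open subset of $\mathbb{R}^d$ into $\mathbb{R}^d$ has the same local degree at all points. Therefore $\Theta$ is not injective.
\end{proof}

\begin{remark}\label{re:scope}
The two conclusions exclude each other. Indeed, take a pair in the open set of b), and vary $\ba$ with the injections, reference pressure, and ratios fixed. By Lemma~\ref{le:standard} and the implicit function theorem, the state moves continuously, so it has twins for an open set of $\ba$. Note that b) concerns \emph{some} data: a specification that is not coherent may still be unambiguous over a restricted operating range. The exceptional null set in a) cannot be removed; see Section~\ref{sec:examples}.
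\end{remark}

\section{Testing for Uniqueness}\label{sec:testing}
The polynomial $D$ can have exponentially many terms. This section first describes coherence through paths in the network, and then studies the cost of deciding it.

\subsection{Problem Reformulation}\label{subsec:paths}
Call a specification \emph{nodal} if $\mcP_\alpha=\mcP_a$ and $\mcP_\phi=\emptyset$. Thus all ratios are known, and pressures and injections are known on arbitrary sets of nodes. Since injections sum to zero, we may assume that at least one is unknown. If one compressor tree holds two unknown injections, gas can be shifted between them unnoticed and local observability fails. We exclude this case.

Contract every compressor tree to a vertex, and call the resulting undirected graph $\mcH$. Let $\mcU$ be the set of the $k\geq1$ vertices holding an unknown injection, and $\mcS$ the set of vertices holding a known pressure. A \emph{linkage} from $\mcU$ to $\mcS$ is a family of vertex-disjoint paths, one from each vertex of $\mcU$, that end in $\mcS$. Paths of length zero are allowed. A linkage between two numbered sets of size $k$ induces a permutation, whose parity is the \emph{parity} of the linkage.

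For a vertex set $\mcX$, let $\clX\supseteq\mcX$ be the set of vertices all of whose paths to $\mcS$ meet $\mcX$. Among the sets with $|\mcX|=k$ and $\mcU\subseteq\clX$, such as $\mcU$ itself, choose one with $|\clX|$ largest and call it the \emph{bottleneck}. If a linkage exists, this is the minimum vertex cut nearest to $\mcS$, and one maximum-flow computation finds both. The proofs for this section are in the appendix.

\begin{theorem}\label{th:paths}
A nodal specification is locally observable if and only if there is a linkage from $\mcU$ to $\mcS$. It is coherent if and only if, in addition, all linkages from $\mcU$ to the bottleneck $\mcX$ have the same parity.
\end{theorem}

For nodal data, global uniqueness is therefore a property of the graph alone, independent of the ratios as well as of friction. The setting of~\cite{SK18} has $k=1$, and that of~\cite{SK20} has $\mcU=\mcS$. Theorem~\ref{th:paths} also gives a global meaning to the familiar design rule that no measurement should be critical.

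\begin{corollary}\label{co:critical}
A nodal specification that stays locally observable after the loss of any one injection reading is coherent.
\end{corollary}

\begin{proof}
The case $k=1$ is immediate. Otherwise, suppose $b\in\mcX\setminus\mcU$. The $k$ vertices of $\mcX$ separate $\mcU\cup\{b\}$ from $\mcS$, so losing an injection reading at $b$ destroys local observability. Hence $\mcX=\mcU$, and there is just one linkage to $\mcX$.
\end{proof}

\subsection{Complexity of the Test}\label{subsec:test}
The parity condition appears in enumeration, where Matoya and Oki call it the LGV position~\cite{MO}. Deciding it contains the undirected two disjoint paths problem when $k=2$. When every vertex is a terminal, it contains the even directed cycle problem solved in~\cite{RST}. Here $k$ is unbounded and non-terminal vertices are present.

\begin{theorem}\label{th:test}
For $0<\epsilon<1$, coherence of a nodal specification can be tested by one maximum-flow computation and $O(N^3+P^2)$ operations in a finite field with $O(N/\epsilon)$ elements. The test accepts every coherent specification, and rejects any other with probability at least $1-\epsilon$.
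\end{theorem}

The test inverts one random matrix and evaluates the sum \eqref{eq:test}. It belongs to the family of characteristic-two methods used for disjoint paths in~\cite{BH} and for even cycles in~\cite{BHK}. Pant and Singh recently used the parity of crossing pairs to recognize Pfaffian graphs~\cite{PS}, and our count of inversions plays the same role. The additional step here is to remove the sign contributed by cycles that lie off the paths.

That step needs $\mcH$ to be undirected. A compressor that holds its discharge pressure passes pressure changes in one direction only, and this changes the complexity.

\begin{theorem}\label{th:hard}
Deciding coherence of a specification with rational ratios is coNP-complete. It remains so for square specifications with no flow readings and two unknown injections, in which every compressor has a known discharge pressure and an unknown ratio.
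\end{theorem}

By Theorem~\ref{th:main}, it is then coNP-hard to decide whether such a network is free of twins, even when all $a_\ell=1$.

\section{Numerical Examples}\label{sec:examples}
The following examples are exact and can be checked by hand. Consider a ring on which $k\geq2$ unmetered suppliers $u_i$ alternate with $k$ consumers $s_i$. Every consumer reports both its pressure and its withdrawal. This specification is square and locally observable. It has two linkages, whose permutations differ by a $k$-cycle. By Theorems~\ref{th:main} and~\ref{th:paths}, a ring with odd $k$ never has twins. A ring with even $k$ has twins for every choice of pipes.

For $k=2$, order the pipes as $(u_1,s_1)$, $(u_1,s_2)$, $(u_2,s_1)$, $(u_2,s_2)$, and take $\ba=(2,2,6,9)$. Let the consumers report pressures $(1000,970)$ and withdrawals $(8,10)$. Both states below fit these data.
\begin{center}
\begin{tabular}{ccc}
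\hline
Pipe flows & $(\psi_{u_1},\psi_{u_2})$ & $(q_{u_1},q_{u_2})$\\
\hline
$(1,4,7,6)$ & $(1002,1294)$ & $(5,13)$\\
$(7,8,1,2)$ & $(1098,1006)$ & $(15,3)$\\
\hline
\end{tabular}
\end{center}
Up to scale, $D(\br)=r_1r_4-r_2r_3$. It equals $-912$ at the first state and $624$ at the second. Both states thus pass the Jacobian rank test, and they have the same flow directions. Yet they disagree on which supplier delivers most of the gas.

Now add a third metered consumer. If it is connected only to $s_1$ and $s_2$, the bottleneck is still $\{s_1,s_2\}$, and twins exist for every $\ba$ despite the redundancy. If it is connected to $u_1$ and $u_2$ instead, the bottleneck becomes $\mcU$ and the specification is coherent. Even then, when all $a_\ell$ are equal, exchanging the two suppliers produces twins. The null set in Theorem~\ref{th:main}a) can therefore be nonempty.

\section{Conclusions}
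Whether pressures, injections, flows, and ratios determine the steady state of a GN is decided by the coefficient signs of one polynomial. Redundant pipes are identified for almost all friction coefficients. A sign conflict among the other pipes creates twins for all of them. For nodal data the condition is a parity of disjoint paths and can be tested efficiently, while pressure-controlled compressors make it coNP-complete. Three questions are left open: a deterministic version of the test, redundant data at states with idle pipes, and efficient computation of the state under a coherent specification.

\appendices
\section{Proof of Lemma~\ref{le:core}}
Regard $t_\ell$, $f_\ell$, and the rows $e_\ell:=t_\ell-r_\ell f_\ell$ as linear forms on $\mcK$, with rational functions of $\br$ as scalars. For $\ell\in\mcZ$, there is a dependency $\sum_{h\in\mcZ}j_he_h=0$ with $j_\ell\neq0$. Differentiating it with respect to $r_\ell$ gives
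\[
j_\ell f_\ell=\sum_{h\in\mcZ}\frac{\partial j_h}{\partial r_\ell}\,e_h.
\]
Hence $f_\ell$, and with it $t_\ell$, lies in the span of the redundant rows. That span therefore consists of exactly the forms that vanish on $\mcK_0$. The other rows occur in no dependency, so they are independent modulo this span. By local observability, all rows together span the dual of $\mcK$. The rows in $\mcL_0$ thus restrict to a basis of the dual of $\mcK_0$.\hfill$\square$

\section{Proof of Lemma~\ref{le:signs}}
Expanding the determinant row by row gives
\begin{equation}\label{eq:expand}
D(\br)\prod_{\ell\in\mcL_0}r_\ell^{-1}=\sum_{\mcB\subseteq\mcL_0}c_\mcB\prod_{\ell\in\mcB}r_\ell^{-1}
\end{equation}
where $c_\mcB$ is the determinant on $\mcK_0$ with rows $t_\ell$ for $\ell\in\mcB$ and $-f_\ell$ for $\ell\in\mcL_0\setminus\mcB$. The space $\mcK_0$ is the product of a pressure space and a flow space. So $c_\mcB\neq0$ exactly when these two groups of rows are bases of the respective duals. All such sets $\mcB$ have the same size, and they all contain $\mcL_0\cap\mcP_\phi$.

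Call an edge \emph{free} if it lies in $\mcP_\alpha$ or in $\mcL_0\setminus\mcP_\phi$. By Assumption~\ref{as:meter},
\begin{equation}\label{eq:free}
(\bzero,\bn^\mcC)\in\mcK_0\quad\text{for every cycle $\mcC$ of free edges.}
\end{equation}
Fix $\mcB$ with $c_\mcB\neq0$, and let $\mcF:=\mcB\setminus\mcP_\phi$. Then $\mcF\cup\mcP_\alpha$ is a forest, since all rows of $c_\mcB$ would vanish on the vector \eqref{eq:free} of a cycle in it. It suffices to find a state at which $D$ has the sign of $c_\mcB$. We do so in three steps.

\emph{Step 1: The state.} The vectors of $\Psi$ with zero drop on $\mcF$ have one free scale for each tree of $\mcF\cup\mcP_\alpha$. Let $\bpsi^0>\bzero$ be such a vector with generic scales, and let $\mcW\supseteq\mcF$ be the set of pipes with $t_\ell(\bpsi^0)=0$. By genericity, each $\ell\in\mcW$ has both ends in one tree, and on $\Psi$ the form $t_\ell$ is a combination of the drops on $\mcF$. Since the drops on $\mcB$ are independent, $\mcW$ avoids $\mcL_0\cap\mcP_\phi$.

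By Assumption~\ref{as:cycle}, some $\bpsi^1\in\Psi$ has nonzero drop on every pipe. Take $\bpsi=\bpsi^0+\varepsilon^2\bpsi^1$ and any positive compressor flows. For small $\varepsilon>0$, this gives a flowing state with $r_\ell=2\sqrt{a_\ell|t_\ell(\bpsi)|}$. These resistances are constant multiples of $\varepsilon$ on $\mcW$, and have positive limits elsewhere.

\emph{Step 2: The dominant terms.} A nonzero term $\mcB'$ of \eqref{eq:expand} has order $\varepsilon^{-|\mcB'\cap\mcW|}$. Its drops are independent, so $|\mcB'\cap\mcW|\leq|\mcF|$, with equality for $\mcB'=\mcB$. Whenever equality holds, $\mcF':=\mcB'\setminus\mcP_\phi$ lies in $\mcW\cap\mcL_0$, and $\mcF'\cup\mcP_\alpha$ is a forest with $|\mcF|$ pipes. After contracting $\mcP_\alpha$, both $\mcF$ and $\mcF'$ are maximal forests of the edge set $\mcW\cap\mcL_0$. They are thus joined by a sequence of exchanges of one pipe for another within that set. It remains to show that an exchange multiplies the coefficient by a positive number.

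\emph{Step 3: One exchange.} Let $\mcF'$ arise from $\mcF$ by removing $e$ and adding $g$. Let $\mcC$ be the cycle in $\mcF\cup\mcP_\alpha\cup\{g\}$, and $\sigma:=n^\mcC_en^\mcC_g\in\{\pm1\}$. For $\bx\in\Psi$, we have the telescoping sum
\[
\sum_{\ell=(m,n)\in\mcC}n^\mcC_\ell\left(\frac{x_m}{\psi^0_m}-\frac{x_n}{\psi^0_n}\right)=0.
\]
Compressors contribute zero, and $\psi^0_m=\psi^0_n$ on the pipes of $\mcC$. Therefore $t_g=-\gamma\sigma t_e$ modulo the drops on $\mcF\setminus\{e\}$, for some $\gamma>0$. Next expand $f_e$ in the basis $\{f_\ell:\ell\in\mcL_0\setminus\mcB\}$. Evaluating at the vector \eqref{eq:free} shows that the coefficient of $f_g$ is $\sigma$.

Modulo the rows common to $c_\mcB$ and $c_{\mcB'}$, the new row $e$ is thus $\sigma$ times the old row $g$. The new row $g$ is $-\gamma\sigma$ times the old row $e$. Swapping the two rows gives $c_{\mcB'}=\gamma c_\mcB$.\hfill$\square$

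\section{Proof of Lemma~\ref{le:open}}
Choose generic positive vectors at which $D$ has opposite signs, and move from one to the other one coordinate at a time. On some segment, $D$ is affine and changes sign. This gives $\bar{\br}>\bzero$ with $D(\bar{\br})=0$ and $\nabla D(\bar{\br})\neq\bzero$. The adjugate of $\bM_0(\bar{\br})$ then has rank one. If $\bdel=(\bx,\bff)$ and $\bj$ are its right and left null vectors, then
\begin{equation}\label{eq:grad}
\frac{\partial D}{\partial r_\ell}(\bar{\br})=\kappa\,j_\ell f_\ell\quad\text{for }\ell\in\mcL_0,\text{ with }\kappa\neq0.
\end{equation}

Take $\omega\in\Omega$ whose pressures $\bpsi$ have no zero drop, and a small $\lambda>0$. With $h(t):=\sign(t)\sqrt{|t|}$, equation \eqref{eq:wey} reads $\phi_\ell=h(t_\ell(\bpsi))/\sqrt{a_\ell}$. Choose
\[
\sqrt{a_\ell}:=\bar{r}_\ell\int_0^1h'\big(t_\ell(\bpsi)+\theta\lambda t_\ell(\bx)\big)\,d\theta.
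\]
Adding $\lambda\bx$ to the pressures then adds $\lambda t_\ell(\bx)/\bar{r}_\ell=\lambda f_\ell$ to each pipe flow. So $\bs:=\bs(\omega)$ and $\bs':=\bs+\lambda\bdel$ are flowing twins. The resistances of $\bs$ are
\[
r_\ell=\frac{\sqrt{a_\ell}}{h'(t_\ell(\bpsi))}=\bar{r}_\ell\left(1-\frac{\lambda t_\ell(\bx)}{4t_\ell(\bpsi)}\right)+O(\lambda^2)
\]
and \eqref{eq:grad} yields
\begin{equation}\label{eq:fold}
D(\br)=-\frac{\kappa\lambda}{4}\sum_{\ell\in\mcL_0}\frac{j_\ell\,t_\ell(\bx)^2}{t_\ell(\bpsi)}+O(\lambda^2).
\end{equation}

We claim that the sum is a nonzero rational function of $\bpsi\in\Psi$. By \eqref{eq:grad} it has a nonzero term, and all nonzero terms come from free pipes. Suppose two such pipes $e$ and $g$ have proportional denominators. They then join the same two trees of $\mcP_\alpha$. Reversing a pipe leaves its term unchanged, so orient both from the same tree. Their denominators become positive multiples of each other. Applying $\bj^\top\bM_0(\bar{\br})$ to the vector \eqref{eq:free} of the cycle they close gives $\bar{r}_ej_e=\bar{r}_gj_g$. Terms with the same pole therefore cannot cancel, which proves the claim.

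By \eqref{eq:fold}, we can choose $\bpsi$ and then $\lambda$ so that $D(\br)\neq0$. Now perturb $\ba$ and the state $\bs'$ slightly. We seek $\tilde{\bdel}\in\mcK_0$ near $-\lambda\bdel$ for which $\bs'+\tilde{\bdel}$ satisfies \eqref{eq:wey}. The equations on $\mcZ$ hold automatically. Those on $\mcL_0$ have the invertible Jacobian $\bM_0(\br)$ at the unperturbed solution. The implicit function theorem provides $\tilde{\bdel}\neq\bzero$, and hence a twin.\hfill$\square$

\section{Proof of Theorem~\ref{th:paths}}
Every $\bx\in\Psi$ has the form $x_m=\gamma_mz_u$, where $u$ is the vertex of $\mcH$ containing $m$ and the constants $\gamma_m$ are positive. On $\mcK$, the compressor flows are determined by the pipe flows. So $\mcK$ consists of the vectors $\bz$ vanishing on $\mcS$, together with the pipe flows conserved outside $\mcU$.

Give a pipe $\ell$ with end $m$ in $u$ the weight $\gamma_m/r_\ell$ in the direction leaving $u$. Let $w_{uv}$ be the total weight from $u$ to $v$. If $f_\ell=t_\ell/r_\ell$, the net outflows are $\bQ\bz$, where $Q_{uu}=\sum_vw_{uv}$ and $Q_{vu}=-w_{uv}$ for $v\neq u$. The kernel of $\bM(\br)$ is thus identified with that of $\bQ[\mcU^c,\mcS^c]$.

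The all-minors matrix-tree theorem~\cite{Chaiken82} states that, for any weighted digraph and vertex sets with $|\mcU'|=|\mcS'|$,
\begin{equation}\label{eq:forest}
\det\bQ[\mcU'^c,\mcS'^c]=\pm\sum_{\mcF}\sign(\pi_\mcF)\,w(\mcF).
\end{equation}
The sum is over the spanning forests in which each tree has exactly one vertex of $\mcU'$ and one of $\mcS'$, and is directed toward the latter. Here $\pi_\mcF$ is the induced bijection, and $w(\mcF)$ is the product of the arc weights. In our case, distinct forests give distinct monomials in the variables $1/r_\ell$. Each forest contains one linkage from $\mcU'$ to $\mcS'$. Conversely, each linkage extends to a forest if all vertices can reach $\mcS'$.

\emph{Step 1: Local observability.} If a linkage from $\mcU$ ends in $\mcS'\subseteq\mcS$, then $\bQ[\mcU^c,\mcS'^c]$ is generically invertible by \eqref{eq:forest}. Its columns include those of $\bQ[\mcU^c,\mcS^c]$. Conversely, if the latter matrix is injective, then $\bQ[\mcU'^c,\mcS^c]$ is invertible for some $\mcU'\supseteq\mcU$, and \eqref{eq:forest} provides a linkage. Assume from now on that one exists.

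\emph{Step 2: The bottleneck.} Let $\mcR:=\clX\setminus\mcX$. This set avoids $\mcS$, and all its neighbors lie in $\clX$. Each path of a linkage from $\mcU$ to $\mcS$ meets $\mcX$ exactly once. Hence linkages from $\mcU$ to $\mcX$ exist, and they all stay in $\clX$. Define the square matrix $\bQ_0:=\bQ[\clX\setminus\mcU,\mcR]$, and apply \eqref{eq:forest} to the subgraph on $\clX$. It follows that $\det\bQ_0$ is a nonzero polynomial in the variables $1/r_\ell$. Its coefficients share one sign exactly when the parity condition holds.

We also claim that $\mcU\cup\{v\}$ has a linkage to $\mcS$ for every $v\notin\clX$. A set of at most $k$ vertices separating $\mcX\cup\{v\}$ from $\mcS$ would also separate $\clX\cup\{v\}$ from $\mcS$, against the choice of $\mcX$. By Menger's theorem, $\mcX\cup\{v\}$ has a linkage to $\mcS$. Its paths avoid $\mcR$, so we can prepend a linkage from $\mcU$ to $\mcX$.

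\emph{Step 3: The redundant pipes.} The left null vectors of $\bM(\br)$ have $j_\ell=(y_u-y_v)/r_\ell$ on each pipe $\ell$ from $u$ to $v$, where $\by$ is any vector with
\begin{equation}\label{eq:harmonic}
\by=\bzero\text{ on }\mcU,\qquad\sum_vw_{uv}(y_u-y_v)=0~\text{ for }u\notin\mcS.
\end{equation}
These $\by$ are the left null vectors of $\bQ[\mcU^c,\mcS^c]$. Let $\br>\bzero$ be generic. The equations at $\mcR$ have matrix $\bQ_0^\top$, so $\by=\bzero$ on $\clX$. Hence no pipe incident to $\mcR$ is redundant.

Let $b\in\mcX\setminus\mcS$, and let $v\notin\clX$ be the next vertex on its path in a linkage to $\mcS$. By Steps 1 and 2, deleting row $v$ of $\bQ[\mcU^c,\mcS^c]$ preserves its rank. So some solution of \eqref{eq:harmonic} has $y_v\neq0=y_b$, and the pipes between $b$ and $v$ are redundant. Consider the component of $b$ in the graph of redundant pipes. If it avoided $\mcS$, each value of $\by$ on it would be a weighted average of neighboring values in it. Then $\by$ would be constant there, a contradiction. So redundant pipes join $b$ to $\mcS$. Their drops vanish on $\mcK_0$, and we conclude that every element of $\mcK_0$ has $\bz=\bzero$ on $\mcX$.

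\emph{Step 4: The core.} Take any $\br>\bzero$ and a null vector of $\bM_0(\br)$. The set $\{v\notin\clX:z_v>0\}$ avoids $\mcU$, and by Step 3 every pipe leaving it carries strictly outward flow. By conservation it is empty, and the same holds for $-\bz$. Hence $\bz$ is supported on $\mcR$, where it is a null vector of $\bQ_0$. Conversely, a null vector of $\bQ_0$ extended by zero has nonzero drops and pipe flows only on pipes incident to $\mcR$. By Step 3, it gives a null vector of $\bM_0(\br)$.

Thus $D$ and $\det\bQ_0$ vanish at the same positive $\br$. A nonzero polynomial that is affine in each variable has no positive zero exactly when its coefficients share one sign, because any of its monomials can be made dominant. Step 2 completes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{th:test}}
Compute a linkage and the bottleneck, and reject if there is no linkage. Work in the subgraph on $\clX$ with parallel edges merged. Delete $\mcU\cap\mcX$, whose vertices are paths of length zero in every linkage. Number the remaining terminals so that the known linkage joins $u_i\in\mcU$ to $b_i\in\mcX$. We must decide whether an odd linkage exists.

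Let $\mcI$ be the set of non-terminal vertices. Assign an indeterminate $\xi_{uv}=\xi_{vu}$ to each edge, and work in characteristic two. Form the matrix $\bT$ with rows $(u_1,u_2,\ldots,\mcI)$ and columns $(b_1,b_2,\ldots,\mcI)$, using the same order on $\mcI$. Its entries are $T_{uv}=\xi_{uv}$ for adjacent vertices, $T_{vv}=1$ for $v\in\mcI$, and zero otherwise.

Consider a permutation $\sigma$ with nonzero weight $w(\sigma):=\prod_uT_{u\sigma(u)}$. Following $\sigma$ from each $u_i$ traces a linkage, with permutation $\pi$. The rest of $\mcI$ splits into $c_1$ fixed points, $c_2$ cycles of length two, and $c_3$ longer cycles. After identifying $u_i$ with $b_i$, the permutation $\sigma$ acts on $|\mcI|$ more points than $\pi$ and has $c_1+c_2+c_3$ more cycles. If $\mathrm{inv}$ counts inversions, it follows that
\begin{equation*}
\chi(\sigma):=\mathrm{inv}(\sigma)+|\mcI|+c_1+c_2\equiv\mathrm{inv}(\pi)+c_3\pmod 2.
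\end{equation*}

Define $\Pi:=\sum_\sigma\chi(\sigma)w(\sigma)$. If $c_3>0$, reverse the long cycle through the smallest vertex that lies on any long cycle. This pairs off all such permutations while preserving $w$, $\pi$, and $c_3$. They therefore cancel in both $\Pi$ and $\det\bT$. The remaining permutations have distinct monomials, since the edges of the linkage appear to the first power and those of the two-cycles to the second. Every linkage occurs, with all other vertices fixed. Consequently $\det\bT\neq0$, and $\Pi\neq0$ if and only if an odd linkage exists.

To evaluate $\Pi$, let $\mathbf{Y}:=\bT^{-1}$. By Jacobi's identity for minors, the permutations fixing $v\in\mcI$ have total weight $Y_{vv}\det\bT$. Those with $\sigma(u)=v$ and $\sigma(u')=v'$, where $u\neq u'$ and $v\neq v'$, have total weight $\mu(uv,u'v')\det\bT$ with
\[
\mu(uv,u'v'):=T_{uv}T_{u'v'}(Y_{vu}Y_{v'u'}+Y_{vu'}Y_{v'u}).
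\]
Adding the four parts of $\chi$ gives
\begin{align}
\frac{\Pi}{\det\bT}=|\mcI|&+\sum_{v\in\mcI}Y_{vv}+\sum_{\substack{u,v\in\mcI\\u<v}}\mu(uv,vu)\nonumber\\
&+\sum_{u<u',\;v>v'}\mu(uv,u'v').\label{eq:test}
\end{align}
The matrix $\bT$ has $O(P)$ nonzero entries, so this takes $O(N^3+P^2)$ field operations.

Draw the $\xi_{uv}$ independently and uniformly from the smallest field of characteristic two with at least $2N/\epsilon$ elements. Reject if $\bT$ is invertible and \eqref{eq:test} is nonzero. A coherent specification is never rejected. Otherwise $\Pi\det\bT$ is a nonzero polynomial of degree at most $2N$, and it vanishes at the sample with probability at most $\epsilon$ by the Schwartz--Zippel lemma~\cite{Schwartz}.\hfill$\square$

\section{Proof of Theorem~\ref{th:hard}}
Stack the equations defining $\mcK$ on top of $\bE(\br)$. Each $r_\ell$ occurs in one entry of this matrix. The generic ranks of such matrices are computable in polynomial time by matroid intersection~\cite{Murota}. We can thus decide local observability and find $\mcZ$ and $\mcK_0$. Two coefficients $c_\mcB$ of opposite signs in \eqref{eq:expand} then certify that coherence fails, so the problem is in coNP.

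Given a digraph and distinct vertices $u_1,u_2,s_1,s_2$, it is NP-complete to decide whether there are vertex-disjoint directed paths from $u_1$ to $s_2$ and from $u_2$ to $s_1$~\cite{FHW}. Delete all loops and all arcs leaving $s_1$ or $s_2$. Add the arcs $(u_1,s_1)$ and $(u_2,s_2)$, and delete the vertices that cannot reach $\{s_1,s_2\}$. None of this changes the answer. We may assume that the result is weakly connected, since otherwise the answer is negative.

Build a GN by replacing each arc $e=(v,v')$ with a new node $h_e$, a pipe $(v,h_e)$, and a compressor $(v',h_e)$. Specify the pressures at $s_1$, $s_2$, and every $h_e$. Specify all injections except those at $u_1$ and $u_2$, and no flows or ratios. The compressors form disjoint stars and each pipe joins two different stars, so both assumptions hold.

On $\mcK$, conservation at $h_e$ means that the pipe flow $f_e$ passes on to $v'$. The corresponding row of $\bM(\br)$ is $x_v-r_ef_e$. If the digraph has $n$ vertices, there are $n-2$ unknown pressures and $n-2$ independent conservation equations on the $L$ pipe flows. Hence $\dim\mcK=L$.

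Eliminating the flows leaves the minor \eqref{eq:forest} of the \emph{digraph}, with weights $1/r_e$, $\mcU'=\{u_1,u_2\}$, and $\mcS'=\{s_1,s_2\}$. The two added arcs extend to a forest with even permutation, so the specification is locally observable. A forest with odd permutation exists exactly when the two required paths do. The specification is therefore coherent if and only if those paths do not exist.\hfill$\square$

\end{document}
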